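# Polynomial Sample Complexity of Nonlinear ICA with Regular Temporally Dependent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal dependence makes nonlinear independent component analysis (ICA) identifiable. We ask whether it also makes a large number $n$ of sources learnable from a moderate amount of data. We consider *regular* sources, for which two consecutive values have a bounded, smooth log-copula density with cross-derivative bounded away from zero. The mixing is any measurable map, and it may include white noise. We assume that some class of VC dimension $d$ decodes each source with inverse-polynomial error. We prove that $\mathrm{poly}(n,1/\varepsilon)\cdot d$ independent unlabelled pairs of consecutive observations then suffice to recover all sources with squared error $\varepsilon$. If the sources are also *persistent* (reversible at lag one, with no negatively autocorrelated feature), $O(n^6d/\varepsilon^4)$ pairs suffice, and order $n$ are necessary in the worst case. Without persistence, the degree of the polynomial depends on the regularity constant, and no estimator can avoid this. In contrast, the criterion of permutation-contrastive learning can be minimized on $T$ pairs using only $O(\log T)$ of the sources. Our guarantees concern sample size, not running time.

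## 1 INTRODUCTION

Nonlinear ICA seeks independent latent signals behind an unknown nonlinear mixture. For temporally independent data the problem has no unique answer (Hyvärinen and Pajunen, 1999). Hyvärinen and Morioka (2017) obtained identifiability from temporal dependence, through a condition they called uniform dependence. They also proposed permutation-contrastive learning (PCL), in which a network learns to tell consecutive observations from shuffled ones. Hälvä et al. (2021) and Schell and Oberhauser (2023) extended the theory to other source models.

The purpose of this theory is to justify learning representations without labels. That purpose needs more than identifiability. Suppose a network could learn the sources from a modest labelled sample. Can it learn them from a polynomially larger unlabelled one?

There are three obstacles. First, the identifiability proofs differentiate an exact identity between log-densities, while a sample only determines averages approximately. Lyu and Fu (2022) bridge this gap by assuming a smooth invertible demixing and bounding its cross-derivatives. See also Jiang (2026) for finite-sample analysis, and Mikulasch and Zenke (2026) for approximate affine recovery under Gaussian dynamics. We know of no earlier bound for source separation that is polynomial in $n$ and needs no regularity of the mixing or of the learned features.

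Second, the discrimination task of PCL becomes too easy as $n$ grows. A few sources solve it almost perfectly, so the criterion says almost nothing about the others (Section 4.2).

Third, slow feature analysis does not saturate in this way, but it needs a deflation step. A product of several slow sources can be slower than a source not yet found. Sprekeler et al. (2014) remove nonlinear functions of the extracted sources by explicit expansion. The number of such functions grows like a power of $n$ whose degree depends on the sources, and the errors of each stage are passed to the next.

We answer the question positively for regular sources (Definition 1) that can be accurately decoded by a class of finite VC dimension. The main tool is a new form of deflation. Reweighting the observed pairs imitates shuffling one source in time while leaving the others intact. For persistent sources (Definition 2), the *sum* of these weights suppresses all functions of the extracted sources at once. With a test that limits the propagation of errors, this gives a sample bound of fixed degree in $n$ (Theorem 1). For other regular sources, products of boundedly many weights give a polynomial bound whose degree depends on the regularity constant (Theorem 2). This dependence is unavoidable (Theorem 3).

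## 2 MODEL DEFINITION

### 2.1 Mixing Model and Decoder Class

Let $s_1(t),\dots,s_n(t)$ be mutually independent stationary processes with continuous marginals. Monotone transformations of the sources cannot be identified, so we take each $s_i(t)$ to be uniform on $[0,1]$. We observe

$$\mathbf x(t)=\mathbf f(\mathbf s(t),\nu(t)),\tag{1}$$

where the noise $\nu(t)$ is i.i.d. and independent of the sources. The map $\mathbf f$ is measurable, with values in an arbitrary space. The usual invertible, noise-free model is a special case.

The learner has a class $\mathcal H$ of real functions of $\mathbf x$, such as the networks of a given architecture. Let $d\ge1$ be the VC dimension of the sets $\{h>a\}$, for $h\in\mathcal H$ and $a\in\mathbb R$. We assume the usual measurability conditions on $\mathcal H$.

We say that $\mathcal H$ **decodes the sources with error $\zeta$** if, for each $i$, there are $h_i\in\mathcal H$ and a monotone $\varphi_i:\mathbb R\to[0,1]$ with

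$$\mathrm E\,|\varphi_i(h_i(\mathbf x))-s_i|\le\zeta.\tag{2}$$

This says that supervised learning with $\mathcal H$ could succeed. Similar assumptions are used in reinforcement learning with rich observations (Du et al., 2019).

The data are $T$ independent copies of $(\mathbf x(t),\mathbf x(t-1))$. One long recording serves as well if the $\beta$-mixing coefficients of the sources decay at a common exponential rate. Pairs spaced $O(\log(nT/\delta))$ apart are then within total variation $\delta$ of independent ones (Yu, 1994).

### 2.2 Source Model

Let $p_i(a,b)$ be the density of $(s_i(t),s_i(t-1))$ on $[0,1]^2$.

**Definition 1** *A source is **$M$-regular** if the derivatives $\partial_a^j\partial_b^k\log p_i$, $0\le j,k\le2$, are continuous and bounded by $M$ in absolute value, and*

$$|\partial_a\partial_b\log p_i(a,b)|\ge 1/M\quad\text{for all }a,b.\tag{3}$$

Condition (3) is a quantitative form of uniform dependence. The sources may have identical laws, and they may be quasi-Gaussian in the sense of Hyvärinen and Morioka (2017).

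**Definition 2** *A source is **persistent** if $p_i$ is symmetric and $\mathrm{Cov}(\varphi(s_i(t)),\varphi(s_i(t-1)))\ge0$ for every square-integrable $\varphi$.*

Equivalently, the operator $(K_iv)(a)=\int p_i(a,b)v(b)\,db$ is self-adjoint and positive semidefinite.

Throughout, $C$ and $c$ are positive constants that depend only on $M$ and may change from line to line. Let $\mathcal L$ be the set of 1-Lipschitz functions $\mathbb R\to[-1,1]$. Call $z(a,b)$ **centered** for source $i$ if $\int zp_i\,da=0$ for all $b$ and $\int zp_i\,db=0$ for all $a$.

**Lemma 1** *There are $\gamma\in(0,1/2]$ and $B\ge1/\gamma$, depending only on $M$, such that every $M$-regular source has the following properties.*

*(a) On functions of mean zero, the largest singular value $\rho_i$ of $K_i$ is simple and lies in $[\gamma,1-\gamma]$. All others are at most $(1-\gamma)\rho_i$. The unit singular functions, with $K_i\bar e_i=\rho_ie_i$ and $K_i^*e_i=\rho_i\bar e_i$, are $C^1$ and satisfy $\gamma\le|e_i'|,|\bar e_i'|\le1/\gamma$.*

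*(b) The function $w_i=1-1/p_i$ can be written as $\sum_k\beta_k\varphi_k(e_i(a))\psi_k(e_i(b))$, with $\varphi_k,\psi_k\in\mathcal L$ and $\sum_k|\beta_k|\le B$.*

*(c) If the source is persistent, then $\bar e_i=e_i$, and $e_i(a)e_i(b)-\alpha_i(e_i(a))-\alpha_i(e_i(b))$ is centered for some $\alpha_i\in B\mathcal L$.*

Proofs not given in the text are in the Supplementary Material. Part (a) is a quantitative version of a classical property of totally positive kernels (Karlin, 1968). Sprekeler et al. (2014) use its analogue in continuous time.

Since $e_i$ is strictly monotone and bi-Lipschitz, recovering $e_i(s_i)$ recovers the source. We measure the quality of features $u_1,\dots,u_n$ by

$$\mathrm{err}=\min_{\pi,\ \sigma_j=\pm1}\ \sum_{j=1}^n\mathrm E\big[u_j(\mathbf x)-\sigma_je_{\pi(j)}(s_{\pi(j)})\big]^2,\tag{4}$$

where $\pi$ ranges over permutations.

**Examples of Sources** A uniformly dependent source on a compact interval, with a smooth positive pair density, is $M$-regular for some $M$. Pair densities proportional to $m(a)m(b)e^{ab}$ or $m(a)m(b)/\cosh(a-b)$, with $m$ smooth and positive, are also persistent. So is a reversible Markov source observed at every second step. Gaussian processes are not regular, and unbounded autoregressive processes are in general not covered.

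## 3 SEPARATING SOURCES BY REWEIGHTING

### 3.1 Permuting One Source at a Time

Regard all features as elements of $L^2(\mathbf s,\nu)$. Write $u^+$ and $u^-$ for the values of $u$ at times $t$ and $t-1$. By independence,

$$\mathrm E[u^+v^-]=\langle u,Kv\rangle,\qquad K=K_0\otimes K_1\otimes\dots\otimes K_n,$$

where $K_0$ takes the expectation over $\nu$ (compare Witsenhausen, 1975).

We use the orthogonal Hoeffding decomposition $L^2=\bigoplus_{S\subseteq\{0,\dots,n\}}L_S$, where index $0$ stands for the noise. The space $L_S$ consists of functions of the variables in $S$ that have mean zero in each of them. The operator $K$ preserves $L_S$. Its norm there is $\prod_{i\in S}\rho_i$, with $\rho_0=0$. For a set $I$ of sources, let $N_I$ multiply $L_S$ by $|S\cap I|$.

Weighting a pair by $1/p_i(s_i^+,s_i^-)$ makes the two values of source $i$ independent and changes nothing else. Note that $\log p_i$ is exactly the regression function that PCL would learn for this source alone. In the next lemma, weights with index $i$ are evaluated at $(s_i^+,s_i^-)$.

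**Lemma 2** *Let the sources be $M$-regular, and let $I\subseteq\{1,\dots,n\}$.*

*(a) If the $z_i$ are bounded and centered, then $\mathrm E[u^+v^-\sum_{i\in I}z_i]=\langle u,\mathsf Zv\rangle$ for an operator with $\|\mathsf Z\|\le\max_i\|z_i\|_\infty/\gamma$. Both $\mathsf Z$ and $\mathsf Z^*$ annihilate every function that does not depend on the sources in $I$.*

*(b) For every $m\ge1$,*

$$\mathrm E\Big[u^+v^-\sum_{I'\subseteq I,\ |I'|=m}\ \prod_{i\in I'}w_i\Big]=\Big\langle u,K\binom{N_I}{m}v\Big\rangle.\tag{5}$$

*Proof:* The weight $z_i$ replaces the factor $K_i$ by the operator with kernel $z_ip_i$. This operator annihilates constants, maps into functions of mean zero, and has norm at most $\|z_i\|_\infty$. Thus $\mathsf Z$ preserves each $L_S$, and only the terms with $i\in S$ act there. Part (a) follows from $|S|(1-\gamma)^{|S|-1}\le1/\gamma$.

For $w_i$, the kernel is $p_i-1$, which acts as $K_i$ on functions of mean zero. Hence $\prod_{i\in I'}w_i$ gives $K$ on $L_S$ if $I'\subseteq S$, and zero otherwise. Summing over $I'$ gives (b). ∎

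In particular, the one-unit contrast

$$\mathrm E\Big[u^+u^-\Big(1-\sum_{i\in I}w_i\Big)\Big]=\langle u,K(1-N_I)u\rangle\tag{6}$$

gives a nonlinear counterpart of the deflation of Delfosse and Loubaton (1995). For persistent sources it is nonpositive on every $L_S$ that involves an extracted source $i\in I$, and it is unchanged on the other $L_S$. Its standardized maximizers are therefore linear combinations of the slowest remaining $e_i$. The weight in (6) has size $O(n)$. Shuffling all extracted sources together would need the exponentially large weight $\prod_{i\in I}1/p_i$.

### 3.2 The Estimator

Let $\mathcal F$ be the class of features $\varphi\circ h$, with $h\in\mathcal H$ and $\varphi:\mathbb R\to[-B,B]$ monotone. Write $\hat{\mathrm E}$ for the sample average. Put

$$\tau=\gamma^2/3,\qquad\theta_\ell=1-\ell\tau,\qquad\ell=1,\dots,\ell_*,$$

where $\ell_*$ is the first index with $\theta_\ell<\gamma$. We call $(\theta_\ell,\theta_\ell+\tau]$ **band** $\ell$. The number of bands does not depend on $n$.

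The estimator uses a tolerance $\xi\in(0,1)$ and two constants $A,\omega$ that depend only on $M$. All three are fixed in the proofs.

**Step 1: Candidates.** A triple $(u,v,\lambda)$, with $u,v\in\mathcal F$ and $\lambda$ in band $\ell$, is a *candidate* in that band if, for all $g\in\mathcal F$,

$$|\hat{\mathrm E}u^+|\le\xi,\qquad|\hat{\mathrm E}[g^+(v^--\lambda u^+)]|\le\xi,\qquad|\hat{\mathrm E}[g^-(u^+-\lambda v^-)]|\le\xi.\tag{7}$$

For persistent sources we require $v=u$ and call $u$ itself the candidate.

**Step 2: Screening (persistent case).** Treat the bands in increasing order of $\ell$. Consider a tuple $(u_j)$ of at most $n$ candidates in band $\ell$, possibly empty. It is *accepted* if there are $\alpha_j\in B\mathcal L$ such that

$$Z=\sum_j\big[u_j^+u_j^--\alpha_j(u_j^+)-\alpha_j(u_j^-)\big]$$

satisfies

$$\sum_k\ \sup_{\varphi,\psi\in\mathcal L}\hat{\mathrm E}\big[Z\,\varphi(g_k^+)\psi(g_k^-)\big]\le\eta_\ell:=A^\ell n^2\xi\tag{8}$$

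for every tuple $(g_k)$ accepted in a band $\ell'\le\ell-2$.

**Step 3: Rotation.** Choose one accepted tuple from each band so that together they contain $n$ features with $|\hat{\mathrm E}[u_j^+u_k^+]-\delta_{jk}|\le\xi$. Among such choices, minimize $\sum_j\hat G(u_j)$ to within $\xi$, where $\hat G$ is the sample version of

$$G(u)=\log\mathrm E\,e^{\omega u}+\log\mathrm E\,e^{-\omega u}.\tag{9}$$

If there is no such choice, the output is arbitrary.

Step 2 implements (6) without estimating the weights. Approximations of the true sources are among the accepted tuples, so by Lemma 1(b) the test includes the true weights. The terms $\alpha_j$ make the test insensitive, to first order, to errors in the other accepted tuples. This is in the spirit of Neyman orthogonality (Chernozhukov et al., 2018). Together with Lemma 2(a), it means that errors grow by only a constant factor per band.

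Step 3 resolves the remaining linear mixing. It is a smoothed version of the range contrast for bounded sources (Pham, 2000).

### 3.3 Convergence Theory: Persistent Case

**Theorem 1** *For every $M$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and assume that*

1. *The sources are mutually independent, stationary, $M$-regular and persistent.*
2. *The observations follow (1).*
3. *The class $\mathcal H$ decodes the sources with error $\zeta\le\varepsilon^2/(Cn^3)$.*
4. *The number of independent pairs satisfies*
$$T\ge C\,n^6\,\varepsilon^{-4}\,\big(d+\log(1/\delta)\big).\tag{10}$$

*Then the estimator above, with $\xi$ chosen from $M$, $n$ and $\varepsilon$, has $\mathrm{err}\le\varepsilon$ with probability at least $1-\delta$.*

The mixing and the dimension of $\mathbf x$ enter only through $d$ and $\zeta$. The features need not be continuous or jointly invertible. The class $\mathcal H$ need not model the distribution of $\mathbf x$, and it need not be closed under products or conditional expectations. The laws of the sources are unknown to the learner.

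For example, let the mixing be a network of $L$ invertible $n\times n$ layers with leaky ReLU units of a known positive slope. This is the kind of mixing simulated by Hyvärinen and Morioka (2017). Its inverse is a piecewise linear network with $W=O(Ln^2)$ parameters, and such networks have VC dimension $O(WL\log W)$ (Bartlett et al., 2019). Thus $\zeta=0$, and for regular persistent sources and fixed $\delta$,

$$T=O\big(n^8L^2\log(nL)/\varepsilon^4\big)$$

pairs suffice, however badly conditioned the layers are.

### 3.4 Convergence Theory: General Case

Without persistence, $K(1-N_I)$ can be large on products of extracted sources. We then use the higher-order weights in (5), up to an order $D\ge1$ that depends only on $M$.

Step 2 now accepts candidates one at a time. A candidate $(u,v,\lambda)$ in band $\ell$ is accepted if

$$\Big|\hat{\mathrm E}\Big[(u^+v^--\lambda)\prod_{k=1}^D\varphi_k(g_k^+)\psi_k(g_k^-)\Big]\Big|\le\tilde\eta_\ell:=A\,n^D\xi^{2^{-\ell}}\tag{11}$$

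for all $\varphi_k,\psi_k\in\mathcal L$ and all first components $g_k$ of candidates accepted in bands $\ell'\le\ell-2$. Step 3 chooses its $n$ features among the first components of accepted candidates.

**Theorem 2** *For every $M$ there are $C$ and $\kappa$ with the following property. Let $\varepsilon,\delta\in(0,1)$. Assume model (1) with mutually independent, stationary, $M$-regular sources, and suppose that*

$$\zeta\le(\varepsilon/n)^\kappa/C,\qquad T\ge C\,(n/\varepsilon)^{2\kappa}\big(d+\log(1/\delta)\big).$$

*Then the modified estimator, with $\xi$ chosen from $M$, $n$ and $\varepsilon$, has $\mathrm{err}\le\varepsilon$ with probability at least $1-\delta$.*

## 4 LOWER BOUNDS

### 4.1 Limits for All Estimators

The difference between the two theorems is a property of the problem. Call a process 1-dependent if its values up to time $t$ are independent of its values from time $t+2$ on.

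**Theorem 3** *Let $\mathcal H$ consist of the coordinate functions on $[0,1]^{n+1}$, so that $d=O(\log n)$. Consider models (1) with $\zeta=0$ and 1-dependent, time-reversible sources, and estimators that observe $\mathbf x(1),\dots,\mathbf x(T)$.*

*(a) For every $\kappa$ there is an $M$ such that the following holds for all large $n$ and all $T\le n^\kappa$. Every estimator has $\mathrm{err}>1/10$ with probability at least $1/3$ on some such model with $M$-regular sources.*

*(b) There are absolute constants $M$ and $c$ such that the same conclusion holds for $T\le cn$, with sources that are $M$-regular and persistent.*

A 1-dependent recording of length $3T$ contains $T$ independent pairs, so the bounds also apply to our sampling model. The proof constructs a decoy: a noisy random function of the other sources that looks like an additional source. With negatively autocorrelated sources, the decoy can be matched to a real source to any prescribed order in $1/n$.

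### 4.2 Saturation of Permutation-Contrastive Learning

**Proposition 1** *Assume that the sources are $M$-regular and are functions of $\mathbf x$. For $m\le n$, consider the PCL regression function $r_m=\sum_{i\le m}\log p_i(s_i^+,s_i^-)$, which uses only $m$ sources. Its expected logistic loss on each class is at most $e^{-cm}$. With probability at least $1-T^2e^{-cm}$, it is positive on all $T$ observed pairs and negative on all $T(T-1)$ mismatched pairs.*

Thus, for $m=O(\log(T/\delta))$, large multiples of $r_m$ drive the training loss to its infimum, whatever the other $n-m$ hidden units compute. Unless $T$ is exponential in $n$, minimizing the unregularized criterion does not force separation. The proposition does not exclude help from a regularizer or from the optimizer. The underlying saturation is known from density-ratio and mutual information estimation (McAllester and Stratos, 2020; Rhodes et al., 2020).

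## 5 DISCUSSION

For regular sources that a given class decodes accurately, temporal dependence can replace labels at a polynomial cost in samples. The degree of the polynomial is bounded for persistent sources and unbounded in general. Identifiability alone does not reveal this distinction.

The closest work in method is that of Sprekeler et al. (2014), from which we take the product structure of slow features and the idea of deflating them. HaoChen and Ma (2023) study contrastive learning of eigenfunctions within a restricted class. Testing candidates against a class that contains the truth is familiar from minimum-distance estimation (Devroye and Lugosi, 2001). The new elements are the deflation identity (5), the control of error propagation in (8), and the decoy construction.

Several limitations remain. The estimator is a search over $\mathcal F$, and we give no efficient implementation. It needs $n$ and a bound on $M$. Regularity is stronger than the qualitative assumptions of identifiability theory. Finally, the optimal exponent of $n$ in the persistent case is only known to lie between 1 and 6.

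## Supplementary Material

### Proof of Lemma 1

We drop the index $i$ and write $Q=\log p$.

**(a)** For $v\in C^1$ we have $(Kv)'(a)=\int R(a,y)v'(y)\,dy$, where $R(a,y)=\int_y^1\partial_ap(a,b)\,db$. Since $\int p\,db=1$ and $\int p\,\partial_aQ\,db=0$,

$$R(a,y)=\int_y^1\!\!\int_0^y p(a,b)\,p(a,\tilde b)\,\big[\partial_aQ(a,b)-\partial_aQ(a,\tilde b)\big]\,d\tilde b\,db.$$

By regularity, $R$ has the constant sign of $\partial_a\partial_bQ$, and $c\,y(1-y)\le|R(a,y)|\le C\,y(1-y)$. The same holds for the corresponding kernel $\bar R$ of $K^*$. Hence $(KK^*v)'=\Pi v'$, where $\Pi$ has a continuous kernel with

$$c_1\,y(1-y)\le\Pi(a,y)\le c_2\,y(1-y)$$

and $c_1<c_2$ depend only on $M$.

The operator $\Pi$ is compact and strongly positive on $C[0,1]$. By the Krein–Rutman theorem it has an eigenfunction $\vartheta>0$ with eigenvalue $\mu>0$. The kernel bounds give $\max\vartheta/\min\vartheta\le c_2/c_1$ and $\mu\ge c_1/6$.

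The Markov kernel $\Pi(a,y)\vartheta(y)/(\mu\vartheta(a))$ dominates $c_1/c_2$ times a fixed probability density. It therefore contracts oscillations by the factor $1-c_1/c_2$. So every real eigenfunction of $\Pi$ not proportional to $\vartheta$ has an eigenvalue of modulus at most $(1-c_1/c_2)\mu$.

Mean-zero eigenfunctions of $KK^*$ with nonzero eigenvalue are $C^1$, and differentiation matches them bijectively with those of $\Pi$. Thus $\rho=\sqrt\mu$ is simple, the gap holds, and $e'$ is proportional to $\vartheta$. Since $e$ has unit variance, $|e'|$ is bounded above and below. So is $|\bar e'|$, because $\bar e'=\bar Re'/\rho$. Finally, $p\ge e^{-M}$ implies $\rho\le1-e^{-M}$.

**(b)** Expand $\partial_a\partial_bw=\sum_{j,k\ge0}\beta_{jk}\cos(\pi ja)\cos(\pi kb)$. Integration by parts and Bessel's inequality give $\sum(1+j^2)(1+k^2)\beta_{jk}^2\le C$. Hence $\sum|\beta_{jk}|\le C$ by Cauchy–Schwarz. Insert the series into

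$$w(a,b)=w(a,0)+w(0,b)-w(0,0)+\int_0^a\!\!\int_0^b\partial_1\partial_2w.$$

This expresses $w$ as an absolutely summable combination of products of uniformly bounded, uniformly Lipschitz functions. Compose these with the Lipschitz map $e^{-1}$, extend them to $\mathbb R$, and rescale.

**(c)** Since $K$ is positive semidefinite, $Ke=\rho e$ and $\|(\mathrm{Id}+K)^{-1}\|\le1$. Put $\tilde\alpha=(\mathrm{Id}+K)^{-1}(\rho e^2)$. The equation $\tilde\alpha=\rho e^2-K\tilde\alpha$ bounds $\tilde\alpha$ and its Lipschitz constant by $C$. With the symmetry of $p$, it also shows that $e(a)e(b)-\tilde\alpha(a)-\tilde\alpha(b)$ is centered. Take $\alpha=\tilde\alpha\circ e^{-1}$, extended to $\mathbb R$. ∎

### Preparations for Theorems 1 and 2

By (2), the features $e_i\circ\varphi_i\circ h_i$ and $\bar e_i\circ\varphi_i\circ h_i$ belong to $\mathcal F$ and are within $\zeta/\gamma$ of $e_i$ and $\bar e_i$ in $L^1$. Call them *proxies*.

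The *basic statistics* are the averages in (7) and (11), the average in (8) for a single $j,k,\varphi,\psi$, and the quantities $\hat{\mathrm E}[u_j^+u_k^+]$ and $\hat G(u_j)$.

**Lemma 3** *Suppose $\zeta\le\xi/C$ and $T\ge C\xi^{-2}(d+\log(1/\delta))$. With probability at least $1-\delta$, all basic statistics, for all features in $\mathcal F$, are within $\xi$ of their population values. This remains true if any proxies are replaced by $e_i$ or $\bar e_i$ in the population values.*

*Proof:* Each integrand is a sum of boundedly many products of boundedly many factors $\chi(h^\pm)$. Here $h\in\mathcal H$, and $\chi$ has supremum and total variation at most $C$. Such a factor is a constant plus a signed mixture, of mass at most $C$, of indicators of sets $\{h>a\}$ and $\{h\ge a\}$.

The sets $\{h\ge a\}$ add no new patterns on finite samples. Intersections of boundedly many of these sets, at the two times, thus form a class of VC dimension at most $Cd$. For such a class, the uniform deviation of frequencies from probabilities is at most $C\sqrt{(d+\log(1/\delta))/T}$ with probability at least $1-\delta$ (Devroye and Lugosi, 2001, Chapters 2–4).

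The arguments of the logarithms in (9) are at least $e^{-\omega B}$, so the bound extends to $\hat G$. Each population value is $C$-Lipschitz in each feature in $L^1$, which gives the last assertion. ∎

We work on this event from now on. Whenever $e_i$ or $\bar e_i$ is used as an input to the estimator, its proxy is meant.

Let $I_\ell$ be the set of sources with $\rho_i$ in band $\ell$, and let $J_\ell=\bigcup_{\ell'\le\ell-2}I_{\ell'}$. For $i\in I_\ell$, the triple $(e_i,\bar e_i,\rho_i)$ is a candidate in band $\ell$. Note also that $\theta_\ell\ge\gamma-\tau\ge2\tau$.

For a candidate $(u,v,\lambda)$, write the orthogonal decompositions

$$u=c_0+\sum_ic_ie_i+r,\qquad v=\bar c_0+\sum_i\bar c_i\bar e_i+\bar r.$$

Call $r=r(u)$ the *residual*, and put $\Delta=(\|r\|^2+\|\bar r\|^2)/2$. Let $r_S,\bar r_S$ be the components in $L_S$. By (7), $|c_0|\le2\xi$.

**Lemma 4** *For a candidate in band $\ell$:*

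*(a) $|c_i|,|\bar c_i|\le C\xi$ whenever $i\in I_{\ell'}$ and $|\ell'-\ell|\ge2$.*

*(b) $\langle r,K\bar r\rangle\ge\theta_\ell\Delta-C\sqrt n\,\xi$.*

*(c) If $S\cap J_\ell=\emptyset$, then $|\langle r_S,K\bar r_S\rangle|\le(\theta_\ell-\tau)\|r_S\|\|\bar r_S\|$.*

*Proof:* (a) Taking $g=e_i$ and $g=\bar e_i$ in (7) gives $|\rho_i\bar c_i-\lambda c_i|\le2\xi$ and $|\rho_ic_i-\lambda\bar c_i|\le2\xi$. Hence $|\rho_i^2-\lambda^2|\max(|c_i|,|\bar c_i|)\le4\xi$. For the stated bands, $|\rho_i^2-\lambda^2|\ge\gamma\tau$.

(b) The function $Kv-\lambda u$ has inner product at most $2\xi$ in modulus with $u$, with $1$, and with each $e_i$. Since $\sum_i|c_i|\le B\sqrt n$,

$$\big|\langle r,K\bar r\rangle-\lambda\|r\|^2\big|=|\langle r,Kv-\lambda u\rangle|\le C\sqrt n\,\xi.$$

The same bound holds with $\|\bar r\|^2$ in place of $\|r\|^2$. Average the two and use $\lambda>\theta_\ell$.

(c) The left side vanishes if $S=\emptyset$ or $0\in S$. Otherwise pick $i\in S$. Since $i\notin J_\ell$, we have $\rho_i\le\theta_\ell+2\tau$. The relevant norm of $K$ is at most $(1-\gamma)\rho_i$: this follows from Lemma 1(a) if $S=\{i\}$, and from the product formula if $|S|\ge2$. Finally, $(1-\gamma)\rho_i\le\rho_i-3\tau\le\theta_\ell-\tau$. ∎

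The next lemma handles Step 3. Let $V=\mathrm{span}(e_1,\dots,e_n)$.

**Lemma 5** *There is an $\omega$, depending only on $M$, with the following property. Suppose that $n\eta\le c$ and that $u_1,\dots,u_n\in\mathcal F$ satisfy*

$$|\langle u_j,u_k\rangle-\delta_{jk}|\le\frac\eta n,\qquad\sum_j\mathrm{dist}(u_j,V)^2\le\eta,\qquad\sum_jG(u_j)\le\sum_iG(e_i)+\eta.$$

*Then $\mathrm{err}\le C\sqrt{n\eta}$.*

*Proof:* Fix a source. Let $\Lambda(y)=\log\mathrm E\,e^{ye_i}+\log\mathrm E\,e^{-ye_i}$, and let $q(y)=\Lambda(y)/y^2$. The range of $e_i$ has length $b\in[\gamma,1/\gamma]$, and $\Lambda'\le b$. Since $|e_i'|\le1/\gamma$,

$$by-2\log(2y/\gamma)\le\Lambda(y)\le by\qquad(y\ge\gamma).$$

Hence $q'(y)=(y\Lambda'-2\Lambda)/y^3\le-\gamma/(2y^2)$ for all $y\ge y_0$, where $y_0$ depends only on $M$.

If $\tilde e_i$ is an independent copy of $e_i$, then $e^{\Lambda(y)}=\mathrm E\cosh(y(e_i-\tilde e_i))\ge1+y^2$. So $q\ge q_0:=\log(1+y_0^2)/y_0^2$ on $(0,y_0]$.

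Choose $\omega\ge y_0$ with $1/(\gamma\omega)\le q_0/2$, so that $q(\omega)\le q_0/2$. Treating $a\omega\le y_0$ and $a\omega>y_0$ separately, we get $q(a\omega)-q(\omega)\ge c(1-a^2)$ for $0<a\le1$. By independence, every unit vector $(a_i)$ therefore satisfies

$$G\Big(\sum_ia_ie_i\Big)\ge\sum_ia_i^2G(e_i)+c\Big(1-\sum_ia_i^4\Big).\tag{12}$$

Let $U=(\langle u_j,e_i\rangle)_{j,i}$. The first two hypotheses give $\|UU^T-\mathrm{Id}\|_F\le2\eta$. By polar decomposition there is an orthogonal matrix $O$ with $\|U-O\|_F\le2\eta$. The functions $\tilde u_j=\sum_iO_{ji}e_i$ then satisfy $\sum_j\|u_j-\tilde u_j\|^2\le C\eta$.

Hoeffding's lemma gives $\mathrm E\,e^{\pm2\omega\tilde u_j}\le C$. Using $|e^x-e^y|\le|x-y|(e^x+e^y)$ and Cauchy–Schwarz, we obtain $|G(u_j)-G(\tilde u_j)|\le C\|u_j-\tilde u_j\|$.

Now sum (12) over the rows of $O$. Its columns have unit length, so the third hypothesis gives

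$$\sum_j\big(1-\max_iO_{ji}^2\big)\le\sum_j\Big(1-\sum_iO_{ji}^4\Big)\le C\sqrt{n\eta}.$$

For small $n\eta$ the right side is below $1/2$. Each row $j$ then has an entry with $O_{j\pi(j)}^2>1/2$, and $\pi$ must be a permutation. With the appropriate sign, $\|\tilde u_j\mp e_{\pi(j)}\|^2\le2(1-O_{j\pi(j)}^2)$. The claim follows. ∎

### Proof of Theorem 1

We prove two statements by induction on $\ell$:

- (i) Every tuple accepted in band $\ell$ satisfies $\sum_j\|r(u_j)\|^2\le C_1\eta_\ell$, where $C_1$ depends on $M$ but not on $A\ge1$.
- (ii) The tuple $(e_i)_{i\in I_\ell}$ is accepted in band $\ell$.

**Proof of (i).** Write $J=J_\ell$, and let $u$ be a candidate in band $\ell$. Since $K$ is positive semidefinite, $K(1-N_J)$ is nonpositive on each $L_S$ with $S\cap J\ne\emptyset$. With Lemma 4(c), this gives $\langle r,K(1-N_J)r\rangle\le(\theta_\ell-\tau)\|r\|^2$. Combining this with Lemma 4(b),

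$$\tau\|r\|^2\le\langle r,KN_Jr\rangle+C\sqrt n\,\xi\le\langle u,KN_Ju\rangle+C\sqrt n\,\xi.\tag{13}$$

Now take an accepted tuple $(u_j)$ and its function $Z$. The $w_i$ are centered, so the terms with $\alpha_j$ contribute nothing to $\mathrm E[Zw_i]$. By Lemmas 2(b) and 1(b),

$$\sum_j\langle u_j,KN_Ju_j\rangle=\sum_{i\in J}\mathrm E[Zw_i]\le B\sum_{i\in J}\ \sup_{\varphi,\psi\in\mathcal L}\mathrm E\big[Z\varphi(e_i^+)\psi(e_i^-)\big].$$

By (ii) for the earlier bands, (8) applies to each tuple $(e_i)_{i\in I_{\ell'}}$ with $\ell'\le\ell-2$. The right side is thus at most $B\ell_*(\eta_\ell+n^2\xi)\le2B\ell_*\eta_\ell$. Summing (13) over $j$ proves (i).

**Proof of (ii).** Use the functions $\alpha_i$ of Lemma 1(c). The population version of $Z$ is then a sum of bounded centered weights over $I_\ell$. Let $\mathsf Z$ be its operator from Lemma 2(a), so that $\|\mathsf Z\|\le C$.

Let $g$ belong to a tuple accepted in a band $\ell'\le\ell-2$, and put

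$$g^\circ=g-r(g)-\sum_{i\in I_\ell}\langle g,e_i\rangle e_i.$$

This function does not depend on the sources in $I_\ell$. By Lemma 4(a), $\|g-g^\circ\|^2\le\|r(g)\|^2+Cn\xi^2$. Both $\mathsf Z$ and $\mathsf Z^*$ annihilate functions of $g^\circ$. Therefore, for $\varphi,\psi\in\mathcal L$,

$$\mathrm E\big[Z\varphi(g^+)\psi(g^-)\big]=\big\langle\varphi(g)-\varphi(g^\circ),\ \mathsf Z\,(\psi(g)-\psi(g^\circ))\big\rangle\le C\|g-g^\circ\|^2.$$

Sum over the tuple, use (i) for band $\ell'$, and pass to sample averages. The left side of (8) is at most

$$CC_1\eta_{\ell'}+Cn^2\xi\le\big(CC_1A^{-2}+CA^{-1}\big)\eta_\ell.$$

This is at most $\eta_\ell$ once $A$ is large enough in terms of $M$. The induction is complete.

**Conclusion.** By (ii), the proxies of $e_1,\dots,e_n$ are a feasible choice in Step 3. The output therefore satisfies $\sum_jG(u_j)\le\sum_iG(e_i)+(2n+1)\xi$. By (i) and $|c_0|\le2\xi$, it meets all three displayed hypotheses of Lemma 5 with $\eta=Cn^2\xi$.

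Take $\xi=c\,\varepsilon^2/n^3$ with $c$ small. Then Lemma 5 applies and gives $\mathrm{err}\le C\sqrt{n^3\xi}\le\varepsilon$. For this $\xi$, the conditions of Lemma 3 are Assumptions 3 and 4. ∎

### Proof of Theorem 2

**Choice of $D$.** There is a polynomial $P$ such that

$$P(0)=1,\qquad|P(m)|(1-\gamma)^m\le\tau\quad\text{for all integers }m\ge1.\tag{14}$$

It suffices to show that the sequences $(m^k(1-\gamma)^m)_{m\ge1}$, $k\ge1$, span a dense subspace of the space of sequences tending to zero. Suppose a summable sequence $(a_m)$ annihilates them all. The function $\sum_ma_m(1-\gamma)^me^{mz}$ is analytic on a half-plane containing $0$, and all its derivatives vanish at $0$. It is therefore constant, which forces every $a_m=0$. Density follows from the Hahn–Banach theorem.

Let $D$ be the degree of $P$, and write $1-P(m)=\sum_{k=1}^D\beta_k\binom mk$. These quantities depend only on $M$.

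We prove by induction on $\ell$ that:

- (i) Every candidate accepted in band $\ell$ has $\Delta\le C_1n^D\tilde\eta_\ell$, with $C_1$ independent of $A\ge1$.
- (ii) The triple $(e_i,\bar e_i,\rho_i)$ is accepted for each $i\in I_\ell$.

**Proof of (i).** Write $J=J_\ell$. If $S\cap J\ne\emptyset$, then (14) bounds the norm of $KP(N_J)$ on $L_S$ by $\tau\le\theta_\ell-\tau$. With Lemma 4(c), this gives $\langle r,KP(N_J)\bar r\rangle\le(\theta_\ell-\tau)\Delta$. By Lemma 4(b),

$$\tau\Delta\le\langle r,K(1-P(N_J))\bar r\rangle+C\sqrt n\,\xi.$$

Replacing $r,\bar r$ by $u,v$ changes the inner product by $(1-P(1))\sum_{i\in J}\rho_ic_i\bar c_i$. This is $O(n\xi^2)$ by Lemma 4(a). Nonempty products of distinct $w_i$ have mean zero, so (5) gives

$$\langle u,K(1-P(N_J))v\rangle=\sum_{I'\subseteq J,\ 1\le|I'|\le D}\beta_{|I'|}\,\mathrm E\Big[(u^+v^--\lambda)\prod_{i\in I'}w_i\Big].$$

Expand each $w_i$ by Lemma 1(b), padding short products with $\varphi_k=\psi_k=1$. By (ii) for the earlier bands and (11), each expectation is at most $C(\tilde\eta_\ell+\xi)$ in modulus. There are at most $Dn^D$ terms, which proves (i).

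**Proof of (ii).** Fix $i\in I_\ell$. In the population version of (11), replace each $g_k$ by

$$g_k^\circ=g_k-r(g_k)-\langle g_k,e_i\rangle e_i.$$

These functions do not depend on source $i$, and $e_i^+\bar e_i^--\rho_i$ has mean zero. The expectation thus becomes zero. By the Lipschitz property, (i) for the earlier bands, and Lemma 4(a), the left side of (11) is at most

$$C\max_k\|g_k-g_k^\circ\|+\xi\le C\big(C_1An^{2D}\xi^{2^{-(\ell-1)}}\big)^{1/2}+C\xi\le C\sqrt A\,n^D\xi^{2^{-\ell}}.$$

This is at most $\tilde\eta_\ell$ for large $A$.

**Conclusion.** As before, the proxies are feasible in Step 3. The output meets the displayed hypotheses of Lemma 5 with $\eta=Cn^{2D+1}\xi^{2^{-\ell_*}}$. Put $\kappa=(2D+2)2^{\ell_*}$ and $\xi=c(\varepsilon/n)^\kappa$ with $c$ small. Then $\mathrm{err}\le\varepsilon$, and Lemma 3 gives the stated conditions on $\zeta$ and $T$. ∎

### Proof of Theorem 3

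**Sources.** For $0<|\varrho|\le1/3$, let $Y(t)$ be a stationary standard Gaussian process with correlation $\varrho$ at lag one and zero at larger lags. Given $Y$, draw the $s(t)$ independently from the densities

$$1+\mathrm{sign}(Y(t))\,(a-\tfrac12),\qquad a\in[0,1].\tag{15}$$

Call the resulting law $\mathcal P_\varrho$. It is 1-dependent and time-reversible, with uniform marginals and

$$p(a,b)=1+\tilde\varrho\,(a-\tfrac12)(b-\tfrac12),\qquad\tilde\varrho=\tfrac2\pi\arcsin\varrho.$$

Since $\partial_a\partial_b\log p=\tilde\varrho/p^2$, the source is regular with a constant depending only on $\varrho$. It is persistent if $\varrho>0$. Up to sign, $e(a)=\sqrt{12}\,(a-\frac12)$.

Let the first $m=n-1$ sources have law $\mathcal P_{-1/3}$ in case (a) and $\mathcal P_{1/3}$ in case (b). Put $\chi_i(t)=\mathrm{sign}(s_i(t)-\frac12)$. The overlap $\chi(t)\cdot\chi(t')/m$ is an average of $m$ independent signs. Its mean is $\mu=\tilde\varrho/16$ if $|t-t'|=1$, and zero if $|t-t'|\ge2$.

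**The decoy.** Define a polynomial $\Phi$, normalized by $\Phi(1)=1$, by

$$\text{(a)}\quad\Phi(z)\propto\int_0^zy^k(y-\mu)^k\,dy,\qquad\qquad\text{(b)}\quad\Phi(z)=z^3,$$

where $k\ge2\kappa$ is a positive integer. In case (a), $\mu<0$. So in both cases $\Phi$ has nonnegative coefficients, $\Phi(0)=0$, and $0<|\Phi(\mu)|\le|\mu|\le1/3$.

By the Schur product theorem there is a centered Gaussian field $\Gamma$ on $\{\pm1\}^m$ with covariance $\Phi(\chi\cdot\chi')$ evaluated at the normalized overlap, that is, $\Phi(\chi\cdot\chi'/m)$. Take it independent of the sources.

Let $s_n$ have law $\mathcal P_{\Phi(\mu)}$. Use the noise $\nu(t)$ to draw a decoy $\tilde s(t)$ from (15), with $\Gamma(\chi(t))$ in place of $Y(t)$. The observation is either

$$(s_1,\dots,s_m,s_n,\tilde s)\qquad\text{or}\qquad(s_1,\dots,s_m,\tilde s,s_n).$$

For each fixed $\Gamma$ and each order, this is a model of the required kind, with $M$ independent of $n$.

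**The two orders are hard to distinguish.** Given the first $m$ sources, the vector $(\Gamma(\chi(t)))_{t\le T}$ is Gaussian with covariance $\Sigma_{tt'}=\Phi(\chi(t)\cdot\chi(t')/m)$. Let $\Sigma^0$ be the covariance of the Gaussian process underlying $\mathcal P_{\Phi(\mu)}$. Its eigenvalues are at least $1/3$.

The total variation distance between the two Gaussian laws is at most $6\|\Sigma-\Sigma^0\|_F$. This is trivial if the norm exceeds $1/6$. Otherwise it follows from Pinsker's inequality and the formula for Gaussian relative entropy.

In case (a), the first $k$ derivatives of $\Phi$ vanish at both $0$ and $\mu$. The central moment of order $2j$ of an overlap is $O(m^{-j})$. Hence

$$\mathrm E\|\Sigma-\Sigma^0\|_F^2\le\begin{cases}C_k\,T^2m^{-(k+1)}&\text{in case (a)},\\ C\,(T/m+T^2/m^3)&\text{in case (b)}.\end{cases}$$

Under the stated bounds on $T$, the expected total variation distance is at most $1/6$.

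After averaging over $\Gamma$, the law of the data for either order is therefore within $1/6$ of the law in which $\tilde s$ is an independent copy of $s_n$. That law is the same for both orders. So the two averaged laws are within $1/3$ of each other.

**Recovery would distinguish them.** In every model, the density of $\mathbf x(t)$ on the cube is at least $1/2$. Thus $\mathrm{err}\le1/10$ implies that the error (4), computed under Lebesgue measure, is at most $1/5$. For each order, this last event depends only on the output of the estimator.

The two events are disjoint, because the $n+1$ standardized coordinates are orthonormal under Lebesgue measure and $2\sqrt{1/5}<\sqrt2$. The probability of success, averaged over $\Gamma$ and the order, is therefore at most $(1+1/3)/2=2/3$. Some fixed $\Gamma$ and order give failure probability at least $1/3$. ∎

### Proof of Proposition 1

Since $\|p_i-1\|_2\ge\rho_i\ge\gamma$ and $p_i\le e^M$,

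$$\iint\sqrt{p_i}=1-\tfrac12\iint(\sqrt{p_i}-1)^2\le e^{-c}.$$

The expectation of $e^{-r_m/2}$ on a real pair and that of $e^{r_m/2}$ on a mismatched pair both equal $\prod_{i\le m}\iint\sqrt{p_i}\le e^{-cm}$. The loss bound follows from $\log(1+z)\le\sqrt z$. The second claim follows from Markov's inequality and a union bound over the $T^2$ pairs. ∎
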